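\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[OT2,T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}_M}
\newcommand{\Lop}{\mathrm{L}}
\newcommand{\Gop}{\mathrm{G}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}_{\mathrm{L}}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bphi}{\boldsymbol{\varphi}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\jj}{\mathrm{j}}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareSymbolFont{cyrletters}{OT2}{wncyr}{m}{n}
\DeclareMathSymbol{\Sha}{\mathalpha}{cyrletters}{"58}

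\begin{document}

\title{Annihilating Polynomials for Sparse Curve Fitting:\\ A Short Proof of the Representer Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the fitting of a closed curve to $M$ contour points under rotation-invariant total-variation regularization. Llor\'ens Jover, Debarre, Aziznejad, and Unser have shown that this problem is solved by a spline curve with at most $2M$ knots. We give a short and self-contained proof of their theorem. A system of $2M$ linear equations in $(2M+1)$ unknowns yields a trigonometric polynomial of degree at most $M$ that annihilates the penalized derivative of an optimal curve. The knots lie among its roots. The argument uses no abstract representer theorem, no measure theory, and no weak* topology. We then extend it to all extreme points of the solution set and show that rotation invariance lowers the bound to $(2M-1)$ knots.
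\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{pline} curves describe a contour by a short list of knots and coefficients. Representer theorems justify this description: they show that a search among all curves of finite regularization cost can be restricted to splines without loss of optimality. For closed planar curves, such a theorem is the main result of Llor\'ens Jover \emph{et al.} \cite{source}. Their regularizer, the rotation-invariant total-variation (RI-TV) norm, couples the two coordinates of the curve, and they prove that $2M$ knots suffice to fit $M$ points optimally. Our aim is to derive this result directly from the definition of the norm.

Results of this type go back to Zuhovickii (see the historical account in \cite{boyer}), and Neustadt \cite{neustadt} treated vector-valued measures. Their proofs mostly follow one of two routes. The first one studies the extreme points of a weak*-compact set of solutions. It was taken by Fisher and Jerome \cite{fisher} and later extended to general operators \cite{ufw} and to periodic functions \cite{fageot}. In its abstract form, it expresses a solution through the extreme points of the unit ball of the regularizer \cite{boyer,bredies,sums}. The proof in \cite{source} is a reduction to one of these abstract theorems.

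The second route works in the space of measurements. One writes the measurement vector as an average of elementary vectors and shortens this average with Carath\'eodory's theorem, as is done for splines in \cite{boyd}. Related bounds for vector-valued models appear in \cite{shenouda}.

Our proof is closest to that of Fisher and Jerome and combines two classical ideas. One is to test extremality by multiplication with $(1\pm f)$, as in the works of de Leeuw and Rudin \cite{deleeuw} and Douglas \cite{douglas}. The other is to locate Dirac impulses at the roots of an annihilating polynomial, as in Prony's method and in finite-rate-of-innovation sampling \cite{vetterli}. We link them by taking $f$ to be a trigonometric polynomial of degree at most $M$, even though our measurements are not Fourier coefficients. Such a polynomial has $(2M+1)$ coefficients and at most $2M$ roots, which are exactly the two numbers that the theorem requires. We are not aware of an earlier proof of a representer theorem that makes this choice.

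We obtain three results. The main one is the short proof of \cite[Theorem 2]{source}, for every order of the derivative allowed there. The same argument then gives the description of the solution set in \cite[Theorem 4]{source}. Lastly, a variation on it saves one knot.

We recall the problem and state the representer theorem in Section \ref{sec:formulation}. We turn to the whole solution set in Section \ref{sec:extension} and compare our argument with earlier ones in Section \ref{sec:comparison}. The complete proofs are in the appendices.

\section{Continuous-Domain Formulation}\label{sec:formulation}

We adopt the setting of \cite{source}. The data are $M\geq1$ points $\mathbf{p}[0],\ldots,\mathbf{p}[M-1]\in\R^2$, and curves are parametrized over the torus $\T=\R/M\mathbb{Z}$. We write $\mathcal{C}(\T)$, $\mathcal{S}(\T)$, and $\mathcal{S}'(\T)$ for the real-valued continuous functions, smooth functions, and distributions on $\T$, respectively. For vector-valued objects, we set
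\begin{align*}
\langle\bw,\bphi\rangle&=\langle w_1,\varphi_1\rangle+\langle w_2,\varphi_2\rangle,\\
\|\bphi\|_{2,\infty}&=\sup_{t\in\T}\|\bphi(t)\|_2 .
\end{align*}
The product of $\bw$ with $f\in\mathcal{S}(\T)$ is given by $\langle f\bw,\bphi\rangle=\langle\bw,f\bphi\rangle$.

\subsection{Periodic $\Lop$-Spline Curves}

Let $\Lop=\mathrm{D}^{\alpha+1}$, where $\alpha\geq1$ is an integer, and let $\Sha_M=\sum_{n\in\mathbb{Z}}\delta(\cdot-nM)$. A curve $\br$ is a periodic $\Lop$-spline with at most $K$ knots if
\begin{equation}\label{eq:spline}
\Lop\{\br\}=\sum_{k=0}^{K-1}\mathbf{a}_k\Sha_M(\cdot-t_k)
\end{equation}
for some distinct $t_k\in\T$ and some $\mathbf{a}_k\in\R^2$. Its knots are the $t_k$ with $\mathbf{a}_k\neq\mathbf{0}$. In particular, a constant curve is a spline without knots.

\subsection{RI-TV Regularization}

\begin{definition}[\cite{source}]\label{def:norm}
The RI-TV norm of $\bw\in\mathcal{S}'(\T)^2$ is
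\begin{equation}\label{eq:norm}
\Reg(\bw)=\sup_{\substack{\bphi\in\mathcal{S}(\T)^2\\ \|\bphi\|_{2,\infty}\leq1}}\langle\bw,\bphi\rangle\in[0,+\infty].
\end{equation}
\end{definition}

By homogeneity, one may equivalently require that $\|\bphi\|_{2,\infty}=1$. When $\Reg(\bw)$ is finite, the definition gives
\begin{equation}\label{eq:duality}
|\langle\bw,\bphi\rangle|\leq\Reg(\bw)\,\|\bphi\|_{2,\infty},
\end{equation}
so that $\Reg(f\bw)$ is also finite for every $f\in\mathcal{S}(\T)$.

\subsection{Optimization Problem and Representer Theorem}

The search space is
\[
\X=\{\br\in\mathcal{S}'(\T)^2:\Reg(\Lop\{\br\})<+\infty\}.
\]
Its elements are continuous curves, as we verify in Appendix \ref{app:main}. Given $\lambda>0$, the cost and the solution set are
\begin{align}
\J(\br)&=\sum_{m=0}^{M-1}\|\br(m)-\mathbf{p}[m]\|_2^2+\lambda\Reg(\Lop\{\br\}),\label{eq:cost}\\
\V&=\argmin_{\br\in\X}\J(\br).\label{eq:problem}
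\end{align}

\begin{theorem}[{\cite[Theorem 2]{source}}]\label{thm:main}
Problem \eqref{eq:problem} has a global minimizer $\br^*$ that is a periodic $\Lop$-spline with at most $2M$ knots.
\end{theorem}

We prove Theorem \ref{thm:main} in Appendix \ref{app:main}. We take for $\br^*$ a minimizer of largest energy and exhibit a nonzero trigonometric polynomial $f$ of degree at most $M$ such that
\[
f\,\Lop\{\br^*\}=\mathbf{0}.
\]
This one identity shows that $\br^*$ is a spline and bounds the number of its knots.

\section{Extension to the Whole Solution Set}\label{sec:extension}

\subsection{Extreme Points}

The authors of \cite{source} also describe the set $\V$, using the weak* topology of $\X$. This is the coarsest topology for which the maps $\br\mapsto\int_0^M\br(t)\,\mathrm{d}t$ and $\br\mapsto\langle\Lop\{\br\},\bphi\rangle$, $\bphi\in\mathcal{C}(\T)^2$, are continuous. Here, the pairing is extended from smooth to continuous $\bphi$ by density and \eqref{eq:duality}.

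\begin{theorem}[{\cite[Theorem 4]{source}}]\label{thm:set}
The set $\V$ is a nonempty, convex, weak*-compact subset of $\X$, all of whose extreme points are periodic $\Lop$-splines with at most $2M$ knots.
\end{theorem}

The few lines that this adds to the proof of Theorem \ref{thm:main} are in Appendix \ref{app:set}. We find that $\V$ is even compact for the uniform norm.

\subsection{Rotation Invariance}

The proofs of Theorems \ref{thm:main} and \ref{thm:set} do not use the rotation invariance of $\Reg$. This symmetry supplies one more perturbation and, with it, a better bound.

\begin{proposition}\label{prop:better}
Every extreme point of $\V$ has at most $(2M-1)$ knots. In particular, Theorem \ref{thm:main} holds with $(2M-1)$ in place of $2M$.
\end{proposition}

The proof is in Appendix \ref{app:better}. The same saving, from $2n$ to $(2n-1)$ in complex dimension $n$, is classical in the theory of best approximation \cite{singer}. We do not claim that the bound is sharp for \eqref{eq:problem}.

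\section{Comparison with Earlier Proofs}\label{sec:comparison}

The proof in \cite{source} identifies $\X$ with a product of spaces of Radon measures and constants, determines the extreme points of the RI-TV unit ball, and verifies that sampling is weak*-continuous. Existence and the bound on the number of knots are then imported from \cite[Theorem 3]{sums}. None of these steps is needed here.

One could also adapt either classical route to \eqref{eq:problem}. Both start by turning $\Lop\{\br\}$ into a measure through the Riesz representation theorem. The route of Fisher and Jerome obtains an extreme solution from the theorems of Banach--Alaoglu and Krein--Milman. It then supposes that the measure has too large a support, cuts it into disjoint nonzero pieces, and reweights them to reach a contradiction. In our terms, $f$ is there a step function that must be fitted to an unknown measure. The route through Carath\'eodory's theorem needs a polar decomposition of the measure, the fact that an average over a compact set lies in its convex hull, and a further argument to pass from $(2M+1)$ to $2M$ knots.

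We instead draw $f$ from a fixed space of smooth functions. Because $f$ is smooth, it multiplies distributions, so that we never need to leave Definition \ref{def:norm}. Because $f$ has at most $2M$ roots, there is no support to partition and no knot to eliminate. Apart from Fourier series and linear algebra, we only use the theorems of Arzel\`a--Ascoli and Dini on continuous functions.

\section{Conclusion}

We have proved the representer theorem for RI-TV curve fitting by counting the coefficients and the roots of a trigonometric polynomial. The same count describes all extreme points of the solution set, and a rotation removes one more knot. Our results concern Problem \eqref{eq:problem}. We make no claim about its hybrid variant \cite[Theorem 3]{source}, in which each of the two components carries its own zero-mean condition.

\appendices

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

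\subsection{Search Space}

We first recall how to invert $\Lop$ by Fourier series (compare \cite{fageot}). Let $\omega=2\pi/M$ and let $\Reg(\bv)<+\infty$. By \eqref{eq:duality}, applied to sines and cosines, the Fourier coefficients of $\bv$ satisfy $\|\hat{\bv}[n]\|_2\leq2\Reg(\bv)/M$. Since $\alpha\geq1$, the series
\begin{equation}\label{eq:G}
\Gop\{\bv\}(t)=\sum_{n\neq0}\hat{\bv}[n]\,\frac{\ee^{\jj\omega nt}-1}{(\jj\omega n)^{\alpha+1}}
\end{equation}
converges uniformly. Its sum is a continuous real curve with $\Gop\{\bv\}(0)=\mathbf{0}$ and $\Lop\{\Gop\{\bv\}\}=\bv-\hat{\bv}[0]$.

Any $\br\in\X$ has the same Fourier coefficients as $\Gop\{\Lop\{\br\}\}$ for $n\neq0$. Hence, $\br$ is continuous, $\br=\br(0)+\Gop\{\Lop\{\br\}\}$, and
\begin{equation}\label{eq:modulus}
\|\br(t+h)-\br(t)\|_2\leq\rho(h)\,\Reg(\Lop\{\br\}),
\end{equation}
where $\rho(h)=\frac{2}{M}\sum_{n\neq0}|\ee^{\jj\omega nh}-1|/|\omega n|^{\alpha+1}$ is bounded and tends to $0$ with $h$.

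\subsection{Representer Theorem}

\begin{proof}
\textbf{Step 1: Choice of a minimizer.}
We equip $\mathcal{C}(\T)^2$ with the uniform norm and note that $\J=+\infty$ outside $\X$. The cost $\J$ is lower semicontinuous on this space, since the samples are continuous and $\Reg(\Lop\{\br\})$ is a supremum of the continuous maps $\br\mapsto(-1)^{\alpha+1}\langle\br,\Lop\{\bphi\}\rangle$. The nonempty set $\{\br:\J(\br)\leq\J(\mathbf{0})\}$ is therefore closed. On it, $\br(0)$ and $\Reg(\Lop\{\br\})$ are bounded. By \eqref{eq:modulus}, the set is bounded and equicontinuous, and thus compact by the Arzel\`a--Ascoli theorem. It follows that $\V$ is nonempty and compact.

Let $\br^*$ maximize the energy $E(\br)=\int_0^M\|\br(t)\|_2^2\,\mathrm{d}t$ over $\V$. Since $E(\br^*+\bs)+E(\br^*-\bs)=2E(\br^*)+2E(\bs)$, we have that
\begin{equation}\label{eq:extreme}
\br^*+\bs\in\V\ \text{ and }\ \br^*-\bs\in\V\quad\Longrightarrow\quad\bs=\mathbf{0}.
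\end{equation}

\textbf{Step 2: Annihilation.}
Let $\bw=\Lop\{\br^*\}$ and consider the linear map
\begin{equation}\label{eq:nu}
\bnu(\bv)=\big(\hat{\bv}[0],\Gop\{\bv\}(1),\ldots,\Gop\{\bv\}(M-1)\big)\in\R^{2M}.
\end{equation}
The real trigonometric polynomials
\[
f(t)=b_0+\sum_{n=1}^{M}\big(b_n\cos(\omega nt)+c_n\sin(\omega nt)\big)
\]
form a space of dimension $(2M+1)$. Hence, one of them is nonzero and satisfies $\bnu(f\bw)=\mathbf{0}$. We scale it so that $|f|\leq1$ and show that $f\bw=\mathbf{0}$.

Let $\bs=\Gop\{f\bw\}$. The equation $\bnu(f\bw)=\mathbf{0}$ means that $\Lop\{\bs\}=f\bw$ and that $\bs(m)=\mathbf{0}$ for $m=0,\ldots,M-1$. The curves $\br^*\pm\bs$ thus have the same samples as $\br^*$, while $\Lop\{\br^*\pm\bs\}=(1\pm f)\bw$. For smooth $\bphi_+$ and $\bphi_-$ with $\|\bphi_\pm\|_{2,\infty}\leq1$, we have that
\[
\langle\bw,(1+f)\bphi_++(1-f)\bphi_-\rangle\leq2\Reg(\bw),
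\]
because the weights $(1\pm f)$ are nonnegative and sum to $2$. Taking the supremum over $\bphi_+$ and $\bphi_-$ gives
\begin{equation}\label{eq:split}
\Reg\big((1+f)\bw\big)+\Reg\big((1-f)\bw\big)\leq2\Reg(\bw).
\end{equation}
Consequently, $\J(\br^*+\bs)+\J(\br^*-\bs)\leq2\J(\br^*)$, so that both curves are minimizers. By \eqref{eq:extreme}, $\bs=\mathbf{0}$ and $f\bw=\Lop\{\bs\}=\mathbf{0}$.

\textbf{Step 3: Knots.}
Let $t_0,\ldots,t_{K-1}$ be the distinct roots of $f$ in $\T$. We have $K\leq2M$, since $\ee^{\jj\omega Mt}f(t)$ is a nonzero polynomial of degree at most $2M$ in $\ee^{\jj\omega t}$.

Suppose that $\bphi\in\mathcal{S}(\T)^2$ vanishes at every $t_k$. For $\epsilon>0$, the identity $f\bw=\mathbf{0}$ gives $\bw=\frac{\epsilon}{f^2+\epsilon}\bw$, so that
\[
|\langle\bw,\bphi\rangle|\leq\Reg(\bw)\,\sup_{t\in\T}\frac{\epsilon\,\|\bphi(t)\|_2}{f(t)^2+\epsilon}.
\]
As $\epsilon\downarrow0$, the continuous functions under the supremum decrease pointwise to $0$. The convergence is uniform by Dini's theorem, whence $\langle\bw,\bphi\rangle=0$.

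By linearity, $\langle\bw,\bphi\rangle$ depends, for a general $\bphi$, only on the values $\bphi(t_k)$. It is thus of the form $\sum_{k=0}^{K-1}\mathbf{a}_k^T\bphi(t_k)$ with $\mathbf{a}_k\in\R^2$, which is \eqref{eq:spline} for $\br^*$.
\end{proof}

\section{Proof of Theorem \ref{thm:set}}\label{app:set}

\begin{proof}
The set $\V$ is convex because $\J$ is. Its extreme points are the $\br^*\in\V$ that satisfy \eqref{eq:extreme}. Steps 2 and 3 use no other property of $\br^*$ and therefore apply to all of them.

By Step 1, $\V$ is nonempty and compact for the uniform norm. It is then weak*-compact as soon as the maps that define the weak* topology are continuous on $\V$ for the uniform norm. This is clear for $\br\mapsto\int_0^M\br(t)\,\mathrm{d}t$, and was seen in Step 1 for $\br\mapsto\langle\Lop\{\br\},\bphi\rangle$ with $\bphi$ smooth. If $\bphi$ is only continuous, we approximate it uniformly by smooth curves. The corresponding maps converge uniformly on $\V$, by \eqref{eq:duality} and the bound $\Reg(\Lop\{\br\})\leq\J(\mathbf{0})/\lambda$. Their limit is thus continuous.
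\end{proof}

\section{Proof of Proposition \ref{prop:better}}\label{app:better}

\begin{proof}
Suppose that an extreme point $\br^*$ of $\V$ has exactly $2M$ knots, and let $\bw=\Lop\{\br^*\}$. A smooth function can take arbitrary values at the knots, so that the space $W=\{f\bw:f\in\mathcal{S}(\T)\}$ has dimension $2M$. The proof in Step 2 that $\bnu(f\bw)=\mathbf{0}$ implies $f\bw=\mathbf{0}$ is valid for any smooth $f$. Hence, $\bnu:W\to\R^{2M}$ is injective and, therefore, surjective.

Let $\bQ$ be the rotation matrix of angle $\pi/2$, and choose $f\in\mathcal{S}(\T)$ with $\bnu(f\bw)=\bnu(\bQ\bw)$. The distribution $\bQ\bw=\Lop\{\bQ\br^*\}$ has zero mean, and $\Gop\{\bQ\bw\}=\bQ\br^*-\bQ\br^*(0)$. The curve $\bs=\bQ\br^*(0)+\Gop\{f\bw\}$ thus satisfies
\[
\Lop\{\bs\}=f\bw,\qquad\bs(m)=\bQ\br^*(m),\quad m=0,\ldots,M-1.
\]
We fix $\epsilon>0$ with $\epsilon|f|\leq1$ and define
\[
\br_\pm=(\mathbf{I}\pm\epsilon\bQ)^{-1}(\br^*\pm\epsilon\bs),
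\]
where $\mathbf{I}$ is the identity matrix. Both curves have the same samples as $\br^*$. Each matrix $(\mathbf{I}\pm\epsilon\bQ)$ is $\sqrt{1+\epsilon^2}$ times a rotation, and rotations preserve $\Reg$ because they permute the test curves in \eqref{eq:norm}. Applying \eqref{eq:split} to $\epsilon f$ and using $\bw\neq\mathbf{0}$, we obtain that
\[
\Reg(\Lop\{\br_+\})+\Reg(\Lop\{\br_-\})\leq\frac{2\Reg(\bw)}{\sqrt{1+\epsilon^2}}<2\Reg(\bw).
\]
One of the two curves then has a smaller cost than $\br^*$, which is impossible. Together with Theorem \ref{thm:set}, this proves the first claim. The second one follows because the curve chosen in Step 1 is an extreme point of $\V$.
\end{proof}

\end{document}
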